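\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sen}{sen}
\DeclareMathOperator{\exc}{exc}

\begin{document}
\title{A decomposition-free proof of the hypergraph Moore bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hypergraph Moore bound, conjectured by Feige, says that for fixed $k\ge2$ and $1\le r\le n$, a $k$-uniform hypergraph with $n$ vertices and $C_k\,n(n/r)^{k/2-1}$ hyperedges has an even cover of size $O(r\log n)$. Hsieh, Kothari and Mohanty proved it with an extra factor of $\log n$ in the number of hyperedges. That factor was recently removed by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang, and independently by Schmidhuber and Hastings. For odd $k$, all of these proofs decompose the hypergraph according to its codegrees and then estimate collisions between pairs of hyperedges in a Kikuchi graph.

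We give a short, self-contained proof for all $k\ge2$ that needs neither step and loses no logarithmic factor. It makes no estimate of how hyperedges intersect. The new ingredient is a \emph{reflection} symmetry of a \emph{layered} Kikuchi graph, which extends the dimension count of Bandeira et al.\ for even $k$ directly to odd $k$.
\end{abstract}

\section{Introduction}

How many $k$-element subsets of $[n]$ can one choose before a few of them must sum to zero modulo $2$? For $k=2$, the question asks which density forces a short cycle. The Moore bound, proved for irregular graphs by Alon, Hoory and Linial~\cite{AHL02}, shows that any fixed average degree above $2$ forces a cycle of length $O(\log n)$.

\medskip
\noindent\textbf{Even covers.}
An \emph{even cover} in a hypergraph is a nonempty collection of hyperedges that contains each vertex an even number of times. If the hyperedges are the columns of a parity check matrix, the size of the smallest even cover is the distance of the code. This was one motivation of Naor and Verstra\"ete~\cite{NV08}, who studied hypergraphs with roughly $n^{k/2}$ hyperedges. Even covers in sparser hypergraphs underlie the unsatisfiability witnesses of Feige, Kim and Ofek~\cite{FKO06} for random 3SAT. Feige proposed the following trade-off for the whole range of densities.

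\begin{conjecture}[Hypergraph Moore bound~\cite{Fei08}]\label{conj}
For each $k\ge2$ there is a constant $C_k$ such that, for $1\le r\le n$, any $k$-uniform hypergraph on $n$ vertices with at least $C_k\,n(n/r)^{k/2-1}$ hyperedges contains an even cover of size $O_k(r\log n)$.
\end{conjecture}

Guruswami, Kothari and Manohar~\cite{GKM22} proved this up to a polylogarithmic factor in the density, using the Kikuchi matrices of~\cite{WAM19}. The main theorem of Hsieh, Kothari and Mohanty~\cite{HKM23} reduces the factor to $\log n$. With Munh\'a Correia and Sudakov~\cite{HKMMS25}, they later gave a combinatorial proof and a smaller factor for odd $k$. In 2026 the conjecture was proved in full by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW26} using the polynomial method, and independently by Schmidhuber and Hastings~\cite{SH26} using a spectral argument.

\medskip
\noindent\textbf{The difficulty with odd arity.}
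For even $k$, the proof in~\cite{BKNPW26} is already very short. For odd $k$, a hyperedge cannot be cut into equal halves, and the standard remedy is to label each edge of the Kikuchi graph by a \emph{pair} of intersecting hyperedges. One must then prevent a single hyperedge from occurring in too many pairs at the same vertex.

In~\cite{HKM23} this takes three steps: a decomposition of the hypergraph by codegree thresholds, a separate reduction for large intersections, and a pruning of the Kikuchi graph whose cost is bounded using the codegrees. The proof in~\cite{BKNPW26} imports all three and then prunes further. The proof in~\cite{HKMMS25} also starts by regularizing codegrees. The proof in~\cite{SH26} packs the hypergraph with bundles of bounded codegree, and replaces pruning by weights that require a collision estimate.

\subsection{Our results}

We prove the hypergraph Moore bound with none of these three steps.

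\begin{theorem}\label{thm:main}
Let $k\ge2$ and $\lfloor k/2\rfloor\le r\le n$ be integers. Any $k$-uniform hypergraph on $n$ vertices with $m>10\,n(n/r)^{k/2-1}$ hyperedges contains an even cover of size at most $100\,r\ln(en/r)$.
\end{theorem}

The threshold for $m$ is nonincreasing in $r$. For an arbitrary $r\in[1,n]$ we may therefore apply the theorem with $\max\{\lceil r\rceil,\lfloor k/2\rfloor\}$ in place of $r$.

\begin{corollary}\label{cor:main}
For $k\ge2$ and $1\le r\le n$, any $k$-uniform hypergraph on $n$ vertices with $m>10\,n(n/r)^{k/2-1}$ hyperedges contains an even cover of size $O((r+k)\log n)$.
\end{corollary}

This gives Conjecture~\ref{conj}, and in particular the main theorem of~\cite{HKM23}, for the full range of $r$.\footnote{The condition $k\ge2$ is necessary, since distinct singletons never form an even cover.} Our contribution is the proof. Up to the values of the constants, which we have not optimized, the statement is known: for $k\ge3$, \cite{SH26} obtains constants independent of $k$ even when $r<\lfloor k/2\rfloor$. We do not treat the refutation algorithms that also appear in~\cite{HKM23}.

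\paragraph{Key ideas.}
We start from the dimension count of~\cite{BKNPW26}. Consider a Kikuchi graph on sets of size $r$ in which every closed walk uses every hyperedge an even number of times. The functions on its vertices have a basis whose members each depend on at most $r$ hyperedges, and such a basis limits the graph to $r$ edges per vertex.

For odd $k$, we choose an arbitrary center in each hyperedge and build a graph with a base layer and one further layer for each center. Every edge is labeled by a single hyperedge. The original count would allow about $r$ edges for each vertex of each layer, which is far too many. However, each extra layer can be reflected onto the base layer. Reflecting the basis along with it lets us charge only \emph{one} edge to each non-isolated vertex outside the base. We thus get an upper bound on the \emph{excess}, the sum of $\deg(v)-1$ over those vertices. Collisions between hyperedges are exactly what creates excess, so there is no need to control them. A lower bound on the excess follows from Markov's inequality.

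Centers, and the use of two copies of $[n]$, come from~\cite{GKM22}. Assigning each hyperedge to just one copy is done in~\cite{BKNPW26}. A different unbalanced bipartite Kikuchi graph was used by Janzer and Manohar~\cite{JM24} for locally decodable codes with an odd number of queries. To pass from short closed walks to all closed walks, we use the classical ball carving argument~\cite{Awe85,LR99}. To our knowledge, the reflection argument and the use of the excess are new.

\paragraph{Organization.}
Section~\ref{sec:even} proves the even case from three short lemmas, all adapted from earlier work. Section~\ref{sec:odd} adds the reflection argument and proves the odd case. No cited result is used as a black box.

\section{Warm-up: a dimension count for even arity}\label{sec:even}

Throughout, $\cH$ is a $k$-uniform hypergraph on $[n]$ with $m$ hyperedges, $\oplus$ denotes symmetric difference, and
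\[
h=\lfloor k/2\rfloor,\qquad Q=\binom nr,\qquad \ell=100\,r\ln(en/r).
\]
We may assume that $\cH$ has no repeated hyperedge, since that would be an even cover of size $2$. If $r>n/8$, then any $n+1\le8r\le\ell$ hyperedges are linearly dependent over $\F_2$, and Theorem~\ref{thm:main} follows. So from now on $h\le r\le n/8$. In particular, $m\le n\binom nh^2\le Q^3$.

Let $\mu$ be the probability that a uniformly random $r$-subset of $[n]$ contains exactly half of a fixed $2h$-set. As in~\cite[Proposition 2.3]{BKNPW26},
\begin{equation}\label{eq:mu}
\mu=\binom rh\frac{(2h)!}{h!}\cdot\frac{(n-r)\cdots(n-r-h+1)}{n\cdots(n-2h+1)}
\ge\Big(\frac{3r}{4n}\Big)^h\prod_{j=1}^h\Big(1+\frac jh\Big)
\ge\Big(\frac rn\Big)^h.
\end{equation}
The first inequality uses $\binom rh\ge(r/h)^h$ and $n-r-h\ge3n/4$. The second uses $1+x\ge2^x$ on $[0,1]$, which makes the product at least $2^{h/2}\ge(4/3)^h$.

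\subsection{Even covers from flat graphs}

\begin{theorem}[Theorem~\ref{thm:main}, even $k$]\label{thm:even}
Let $k=2h$ with $1\le h\le r\le n/8$. If $\cH$ has no even cover of size at most $\ell$, then $m\le3\,n(n/r)^{k/2-1}$.
\end{theorem}

We state the tools in a form that also serves the odd case.

\begin{definition}[Colored graphs]
A \emph{colored graph} is a finite graph whose edges are colored by hyperedges of $\cH$ so that each color class is a matching.
\begin{itemize}
\item It is an \emph{$\cH$-graph} if its vertices can be given labels $\pi(v)\subseteq[n]$ such that $\pi(v)\oplus\pi(w)=C$ for every edge $vw$ of color $C$.
\item A closed walk is \emph{trivial} if it uses each color an even number of times. The graph is \emph{flat} if all its closed walks are trivial.
\item A function $f$ from the vertices to $\F_2$ is \emph{sensitive} to $C$ if $f(v)\ne f(w)$ for some edge $vw$ of color $C$. We write $\sen(f)$ for the set of such colors.
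\end{itemize}
\end{definition}

Subgraphs of flat graphs are flat, and $\sen(fg)\subseteq\sen(f)\cup\sen(g)$. In a flat graph, choose a root in each component. Let $x_C(v)\in\F_2$ be the parity of the number of steps of color $C$ in a walk from the root to $v$. By flatness, this \emph{parity function} does not depend on the walk. It satisfies $\sen(x_C)\subseteq\{C\}$.

The first lemma is the only place where the absence of small even covers is used. The other two restate Lemma 2.2 and the interpolation step in Section 2.6 of~\cite{BKNPW26}.

\begin{lemma}[Ball carving]\label{lem:carve}
Suppose that $\cH$ has no even cover of size at most $\ell$. Then any $\cH$-graph with at most $Q^5$ edges can be made flat by deleting at most $1/8$ of its edges.
\end{lemma}

\begin{lemma}[Counting edges with a basis]\label{lem:count}
If $G$ is a colored graph and $\cB$ is a basis of $\F_2^{V(G)}$, then $|E(G)|\le\sum_{f\in\cB}|\sen(f)|$.
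\end{lemma}

\begin{lemma}[Interpolation]\label{lem:basis}
Let $G$ be a flat colored graph. Suppose that each vertex $v$ has a set $S(v)$ of size $s$, and each color $C$ has a set $\wt C$, such that $S(v)\oplus S(w)=\wt C$ for every edge $vw$ of color $C$. Let $W$ be a set of vertices whose sets $S(w)$ are distinct. Then there are $|W|$ functions on $V(G)$, each sensitive to at most $s$ colors, whose restrictions to $W$ form a basis of $\F_2^W$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:even} from the lemmas]
The \emph{Kikuchi graph} has vertex set $\binom{[n]}r$ and joins $S$ to $T$ by an edge of color $C$ whenever $S\oplus T=C\in\cH$. It is an $\cH$-graph with $\mu mQ/2\le Q^5$ edges. By Lemma~\ref{lem:carve}, it has a flat spanning subgraph containing at least $7/8$ of these edges. Apply Lemma~\ref{lem:basis} to this subgraph with $s=r$, $\wt C=C$ and $W=\binom{[n]}r$. Lemma~\ref{lem:count} then gives $\frac7{16}\mu mQ\le rQ$. By~\eqref{eq:mu}, $m\le3r(n/r)^h=3\,n(n/r)^{k/2-1}$.
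\end{proof}

\subsection{Proofs of the three lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:carve}]
The colors along a closed walk in an $\cH$-graph sum to $\varnothing$. Hence the colors used an odd number of times, if there are any, form an even cover. So every closed walk of length at most $\ell$ is trivial.

Pick a non-isolated vertex $z$. Let $B_j$ be the ball of radius $j$ around $z$, and let $e_j$ be the number of edges inside $B_j$. Take the first $j\ge1$ with $e_{j+1}\le\frac98e_j$. Then $(9/8)^{j-1}\le e_j\le Q^5$, and since $Q\le(en/r)^r$ we get $2j+1\le3+85\ln Q\le\ell$. Delete the edges leaving $B_j$, of which there are at most $e_{j+1}-e_j\le e_j/8$. Set $B_j$ aside and repeat on the remaining graph until it has no edges. In total, at most $1/8$ of the edges are deleted.

It remains to check that each ball set aside is flat. For $v\in B_j$, let $x(v)\in\F_2^{\cH}$ record the parities of the colors on a fixed shortest path from $z$ to $v$. An edge $vw$ of color $C$ inside $B_j$, together with the paths to $v$ and $w$, forms a closed walk of length at most $2j+1$. This walk is trivial, so $x(v)+x(w)$ is the unit vector at $C$. Summing along any closed walk in $B_j$ shows that it is trivial too.
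\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Suppose that $e_C$ edges have color $C$. They are disjoint, so the functions not sensitive to $C$ form a subspace of codimension $e_C$. At least $e_C$ members of $\cB$ lie outside this subspace. Now sum over $C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Let $w\in W$ lie in the component $Z$ with root $z$. For $v\in Z$ we have $S(v)=S(z)\oplus\bigoplus_{C:\,x_C(v)=1}\wt C$. Thus the function
\[
\one_Z\cdot\prod_{a\in S(w)}\Big(\one[a\in S(z)]+\sum_{C:\,a\in\wt C}x_C\Big)
\]
equals $1$ at $v$ exactly when $v\in Z$ and $S(w)\subseteq S(v)$. All the sets have size $s$, so its restriction to $W$ is the indicator of $w$. Expanding the product writes it as a sum of functions $\one_Z\,x_{C_1}\cdots x_{C_j}$ with $j\le s$, each sensitive to at most $s$ colors. The restrictions of all such functions therefore span $\F_2^W$, and we choose a basis among them.
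\end{proof}

\section{Odd arity by reflection}\label{sec:odd}

The following statement completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Theorem~\ref{thm:main}, odd $k$]\label{thm:odd}
Let $k=2h+1$ with $1\le h\le r\le n/8$. If $\cH$ has no even cover of size at most $\ell$, then $m\le10\,n(n/r)^{k/2-1}$.
\end{theorem}

\paragraph{The layered Kikuchi graph.}
Choose an arbitrary \emph{center} in each hyperedge, and let $\cH_u$ be the set of hyperedges with center $u\in[n]$. Discard at most one hyperedge from each $\cH_u$ to make its size even, so that $\sum_u|\cH_u|\ge m-n$. Assign an arbitrary half of $\cH_u$ to \emph{side} $1$ and the other half to side $2$. For $C\in\cH_u$ on side $i$, put
\[
\wt C=(C\setminus\{u\})\times\{i\}\subseteq[n]\times\{1,2\}.
\]
A \emph{state} is a subset of $[n]\times\{1,2\}$ with exactly $r$ elements on each side. Let $V$ be the set of states, so $|V|=Q^2$. Call $C$ \emph{active} at $S\in V$ if $|S\cap\wt C|=h$. In that case $S\oplus\wt C$ is also a state at which $C$ is active.

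\begin{definition}[Layered Kikuchi graph]
The graph $K$ has vertex set $V\times\{0,1,\dots,n\}$. We call $V\times\{u\}$ \emph{layer $u$}, and we call the vertices outside layer $0$ \emph{outer}. For each $u\in[n]$, each $C\in\cH_u$ and each state $S$ at which $C$ is active, $K$ has an edge of color $C$ between
\[
(S,0)\qquad\text{and}\qquad(S\oplus\wt C,\,u).
\]
The \emph{twin} of the edge $\{(S,0),(T,u)\}$ is the edge $\{(T,0),(S,u)\}$, which has the same color. A spanning subgraph $G$ of $K$ is \emph{symmetric} if it contains the twin of each of its edges. Writing $y_+=\max\{y,0\}$, the \emph{excess} of a spanning subgraph $G$ is
\[
\exc(G)=\sum_{v\text{ outer}}(\deg_G(v)-1)_+.
\]
\end{definition}

Each color class of $K$ is a matching, and $K$ has at most $m|V|\le Q^5$ edges. It is an $\cH$-graph: if $S^{(1)},S^{(2)}\subseteq[n]$ are the two sides of $S$, take $\pi(S,0)=S^{(1)}\oplus S^{(2)}$ and $\pi(S,u)=S^{(1)}\oplus S^{(2)}\oplus\{u\}$ for $u\in[n]$.

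We bound the excess from both directions.

\begin{lemma}[The excess is large]\label{lem:lower}
$\exc(K)\ge\big((r/n)^{k/2}(m-n)-r\big)\,|V|$.
\end{lemma}

\begin{lemma}[Reflection]\label{lem:upper}
Every flat symmetric spanning subgraph $G$ of $K$ has $\exc(G)\le4r|V|$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:odd} from Lemmas~\ref{lem:lower} and~\ref{lem:upper}]
Temporarily remove the outer vertices of degree $1$ from $K$. Every edge has exactly one outer endpoint, and $t\le2(t-1)$ for $t\ge2$, so at most $2\exc(K)$ edges remain. By Lemma~\ref{lem:carve}, deleting at most $\exc(K)/4$ of them makes the graph flat. Now put back the removed vertices and their edges. Attaching a leaf preserves flatness, because a closed walk that enters the leaf leaves it by the same edge. Finally, delete the twins of all deleted edges.

The resulting graph $G$ is flat and symmetric. It lacks at most $\exc(K)/2$ edges of $K$, and each deletion lowers the excess by at most $1$. Hence $\exc(K)\le2\exc(G)\le8r|V|$ by Lemma~\ref{lem:upper}. Lemma~\ref{lem:lower} now gives
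\[
m\le n+9r(n/r)^{k/2}\le10\,n(n/r)^{k/2-1}.\qedhere
\]
\end{proof}

\paragraph{Lower bound on the excess.}
This is where we use that a state has two independent sides.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix $u\in[n]$ and let $S$ be a uniformly random state. The degree of $(S,u)$ is $t_1+t_2$, where $t_i$ counts the hyperedges of $\cH_u$ on side $i$ that are active at $S$. The variables $t_1,t_2$ are independent, and each has mean $\lambda=\mu|\cH_u|/2$. Markov's inequality gives $\Pr[t_i=0]\ge(1-\lambda)_+$. Therefore, for any $a\in[0,1]$,
\[
\E\,(t_1+t_2-1)_+=2\lambda-1+\Pr[t_1=0]\Pr[t_2=0]\ge2\lambda-1+(1-\lambda)_+^2\ge2a\lambda-a^2.
\]
The last step is the inequality $y_+^2\ge2cy-c^2$, valid for $c\ge0$, with $y=1-\lambda$ and $c=1-a$. Summing over $u$ yields $\exc(K)/|V|\ge a\mu\sum_u|\cH_u|-a^2n$. Take $a=\sqrt{r/n}$, so that $a\mu\ge(r/n)^{k/2}$ by~\eqref{eq:mu}.
\end{proof}

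\paragraph{Upper bound on the excess.}
We choose one basis for layer $0$ and reflect it into each of the other layers. A function and its reflection are sensitive to the same colors, and telling the two layers apart will cost just one more color.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Apply Lemma~\ref{lem:basis} to $G$, giving each vertex its state as its set and taking $W$ to be layer $0$. We obtain a family $\cB$ of $|V|$ functions on $G$, each sensitive to at most $2r$ colors, that restricts to a basis on layer $0$.

Fix $u\in[n]$, and let $V_u$ be the set of states $S$ such that $(S,u)$ is not isolated in $G$. Let $G_u$ consist of the edges of $G$ that meet layer $u$, together with their endpoints. All its colors lie in $\cH_u$. Since $G$ is symmetric, the vertex set of $G_u$ is $V_u\times\{0,u\}$, and the \emph{reflection} $(S,0)\leftrightarrow(S,u)$ is an automorphism of $G_u$ that preserves colors. Layer $u$ contributes exactly $|E(G_u)|-|V_u|$ to the excess.

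Choose a subfamily $\cB_u\subseteq\cB$ of size $|V_u|$ that restricts to a basis on $V_u\times\{0\}$. View each $f\in\cB_u$ as a function on $G_u$, and let $f^*$ be its composition with the reflection. Let $\sigma$ be the indicator of layer $u$. The functions $\sigma f^*$ vanish on $V_u\times\{0\}$ and restrict to a basis on $V_u\times\{u\}$. Hence
\[
\{f:f\in\cB_u\}\ \cup\ \{\sigma f^*:f\in\cB_u\}
\]
is a basis of the functions on $G_u$.

The graph $G_u$ is flat. Root each of its components in layer $0$, and let $x_C$ be the resulting parity functions on $G_u$. Every step of a walk in $G_u$ changes the layer, so
\[
\sigma=\sum_{C\in\cH_u}x_C.
\]
If a member of a basis is written as a sum, then some summand lies outside the span of the other members and can replace it. Applying this to each $\sigma f^*=\sum_Cx_Cf^*$ in turn, we find colors $C(f)\in\cH_u$ such that
\[
\{f:f\in\cB_u\}\ \cup\ \{x_{C(f)}f^*:f\in\cB_u\}
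\]
is again a basis.

Write $\sen(f)$ for the sensitivity set in $G$. On $G_u$, both $f$ and $f^*$ are sensitive only to colors in $\sen(f)\cap\cH_u$, and the factor $x_{C(f)}$ adds at most one color. Lemma~\ref{lem:count}, applied to $G_u$, gives
\[
|E(G_u)|\le\sum_{f\in\cB_u}\big(2|\sen(f)\cap\cH_u|+1\big)\le|V_u|+2\sum_{f\in\cB}|\sen(f)\cap\cH_u|.
\]
The sets $\cH_u$ are disjoint, so summing over $u$ yields
\[
\exc(G)=\sum_{u=1}^n\big(|E(G_u)|-|V_u|\big)\le2\sum_{f\in\cB}|\sen(f)|\le4r|V|.\qedhere
\]
\end{proof}

\end{document}
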